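\documentclass[a4paper]{scrartcl}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{microtype}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cW}{\mathcal{W}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Span}{span}

\begin{document}

\title{Trading Iterations for Local Solves: Nearly Matching Bounds for
Black-Box Time Parallelization of the Heat Equation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how far the global iterations of a time-parallel method can be
traded for local fine solves. The problem is the Dirichlet heat equation on
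a $d$-dimensional cube, with a uniformly elliptic conductivity that is
measurable in space and time, on $N$ time intervals of length $\tau\le1$. We
consider all randomized algorithms that see only the end values of fine
solves and of their adjoints, and that use $k$ rounds with $p$ solves per
interval and round. With $K=(kp)^{1/d}$, we show that the best worst-case
error lies between $\exp(-Ck(K\log^2K+\tau K^2))$ and
$\exp(-ck(K+\tau K^2))$. Here we assume that $6\le k<N$, that
$K+\tau K^2\ge C\log(2N/\tau)$, and that the tolerance of the fine solvers
lies between $\exp(-K^{O(1)})$ and $\exp(-K-\tau K^2)$. For
$\tau K\ge\log^2K$, the exponent thus has the exact order
$\tau k^{1+2/d}p^{2/d}$. The upper bound is attained by an adjoint-free
Parareal algorithm whose coarse solvers have low rank locally in space. The
lower bound already holds for smooth scalar conductivities with values in
any fixed neighborhood of one.
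\end{abstract}

\section{Introduction}

A main attraction of the Parareal algorithm \cite{LMT} is that it uses an
existing time integrator as a black box. The time domain is split into
intervals, the fine solver is run on all of them at once, and a coarse solver
passes information between them. Gander, Ohlberger and Rave \cite{GOR}
observed that for parabolic problems the coarse solver can itself be computed
from fine solves, as a randomized low-rank approximation of the transfer
operator of each interval. Additional local solves then reduce the number of
global iterations. This raises a question about all methods built on the fine
solver: which accuracy can be reached with $k$ rounds of communication and
$p$ solves per interval and round?

We answer this question, up to a logarithmic factor in one regime, for the
Dirichlet heat equation on a $d$-dimensional cube with a uniformly elliptic
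conductivity that varies arbitrarily in space and time. Let there be $N$
intervals of length $\tau\le1$, let $E(k,p)$ be the smallest worst-case error
of a randomized black-box algorithm, and let $K:=(kp)^{1/d}$. We prove
\begin{equation}\label{eq:main}
 c\,k\,(K+\tau K^2)\;\le\;\log\frac1{E(k,p)}\;\le\;C\,k\,(K\log^2K+\tau K^2).
\end{equation}
This holds for $6\le k<N$ and $K+\tau K^2\ge C\log(2N/\tau)$, when the fine
solvers approximate the transfer operators with a tolerance between
$\exp(-K^{O(1)})$ and $\exp(-K-\tau K^2)$; see Corollary~\ref{cor:main}.
Within this range there are two main regimes. For long intervals,
$\tau K\ge\log^2K$, the number of rounds that is necessary and sufficient for
an error $\varepsilon$ is
\[
 k\asymp\Bigl(\frac{\log(1/\varepsilon)}{\tau p^{2/d}}\Bigr)^{d/(d+2)},
\]
and low-rank coarse solvers of rank proportional to $kp$ are optimal up to
constants. For short intervals, $\tau K\le1$, the number of rounds is
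$(p^{-1/d}\log(1/\varepsilon))^{d/(d+1)}$ up to a power of $\log(kp)$, and it
does not deteriorate as $\tau$ decreases. We reach this rate with coarse
solvers that are localized in space, a direction suggested in the conclusions
of \cite{GOR}.

The main difficulty is the lower bound on the error. Transfer operators have
much more structure than singular value decay: they are positive, almost
local, and determined by a coefficient in only $d+1$ variables. Moreover, one
solve returns a whole function with high precision, which might reveal much
of the operator. We show that this does not help in the worst case. On a
suitable subspace, \emph{every} sufficiently small matrix can be added to the
heat semigroup by changing the conductivity, while the rest of the operator
changes by at most a prescribed $\eta$. The logarithm of the admissible size
depends on $\eta$ only through $(\log\log(1/\eta))^2$
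(Theorem~\ref{thm:realize}).

For a given coarse solver, the convergence of Parareal is well understood
\cite{GV}, including two-sided bounds \cite{South}, and coarse time steppers
have been optimized within parametric families \cite{JLZ,LLZZ}. The estimates
in \cite{GOR} are upper bounds in terms of the singular values of the
transfer operators. None of these results limits what other algorithms can
achieve, and we are not aware of an earlier lower bound of the type
\eqref{eq:main}. Space-time solvers such as \cite{NS,CMS} access the
differential operator directly and lie outside our model. For general
matrices, lower bounds on the number of matrix-vector products are obtained
by hiding a random matrix from the algorithm \cite{SER,DEM}. We use this
technique, along with the idea from parallel optimization that each round
uncovers only one link of a chain \cite{Nem}. Our contribution is to realize
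such hard instances by heat equations at nearly the optimal scale.

Randomized approximations of localized transfer operators were developed in
\cite{BS,SS,SSM}. Recovering many local responses from one solve by coloring
goes back to \cite{CPR}, and it yields polylogarithmic sample bounds for
elliptic solution operators \cite{SO}. Algebraic sample bounds for parabolic
Green's functions were shown in \cite{BKST}. Applying the fine solver on a
subspace of previously computed states is the idea behind Krylov-enhanced
Parareal \cite{GP}.

In Section~\ref{sec:algorithm} we define the algorithm and the cost model,
and in Section~\ref{sec:convergence} we prove the upper bound on the error.
Section~\ref{sec:realize} constructs conductivities with prescribed transfer
operators, and Section~\ref{sec:lower} derives the lower bound.

\section{Definition of the Algorithm}\label{sec:algorithm}

Let $\Omega:=(0,\pi)^d$, $d\ge1$, and $t_n:=n\tau$ for $0\le n\le N$, where
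$0<\tau\le1$. We consider
\begin{equation}\label{eq:pde}
 \partial_tu-\nabla\cdot(a(x,t)\nabla u)=f,\qquad u|_{\partial\Omega}=0,
 \qquad \Lambda^{-1}I\le a\le\Lambda I,
\end{equation}
with a measurable symmetric matrix $a$ and a fixed $\Lambda>1$. Throughout,
$c,C>0$ denote constants that depend only on $d$ and $\Lambda$. We write
$(\cdot,\cdot)$ and $\|\cdot\|$ for $L^2$ inner products and norms and for the
induced operator norms, $P_V$ for the orthogonal projection onto a subspace
$V$, and $1_X$ for multiplication by the indicator function of $X$.

The transfer operator $\Phi_n$ maps $u(t_{n-1})$ to $u(t_n)$ when $f=0$. The
fine solvers are affine maps $F_nv=F_n'v+b_n$ on a finite-dimensional space
$V\subset L^2(\Omega)$, extended to $L^2(\Omega)$ by $F_n'=F_n'P_V$. Given a
tolerance $0<\eta\le1/2$, we call them and the initial value $u_0\in V$
\emph{admissible} if, for some $a$ as in \eqref{eq:pde},
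\begin{equation}\label{eq:admissible}
 \|F_n'-\Phi_n\|_{\HS}\le\eta,\qquad\|b_n\|\le1,\qquad\|u_0\|\le1,
 \qquad 1\le n\le N.
\end{equation}
Here $\|\cdot\|_{\HS}$ is the Hilbert--Schmidt norm. None of our bounds
depends on $\dim V$. As in \cite{GOR}, the task is to approximate the fine
trajectory $u_n:=F_nu_{n-1}$. We use the Parareal iteration
\begin{equation}\label{eq:parareal}
 u_n^{i+1}:=F_nu_{n-1}^i+G_n'(u_{n-1}^{i+1}-u_{n-1}^i),
 \qquad1\le n\le N,\ i\ge0,
\end{equation}
with linear coarse solvers $G_n'$, with $u_0^i:=u_0$, and with $u_n^0:=0$ for
$n\ge1$.

\subsection{Computation of $G_n'$}

The algorithm has one parameter $\kappa\ge1$. We set
\[
 M_\kappa:=\kappa+\tau\kappa^2,\qquad r:=\lceil C_0\kappa^d\rceil,\qquad
 R:=2r+1,\qquad\rho:=\pi/\lceil(\tau\kappa)^{-1/2}\rceil,
\]
with $C_0$ from Lemma~\ref{lem:pde}. Let $\cD$ be the partition of $\Omega$
into cubes of side $\rho$. Then $|\cD|\le(2/\sqrt\tau)^d$, and
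$\cD=\{\Omega\}$ if $\tau\kappa\ge1$. Let $D^*$ be the union of $D\in\cD$ and
the cubes touching it. We write $D\sim D'$, and say that the cubes have the
same color, if their indices agree modulo $3$ in every direction. The
following steps are carried out for all $n$ in parallel.
\begin{enumerate}
\item Compute $b_n=F_n0$, and compute $F_n'\omega_l$ for $R$ independent
standard Gaussian vectors $\omega_1,\dots,\omega_R$ in $V$.
\item For each $D\in\cD$, compute an orthonormal basis $w^n_{D,l}$ of
$\Span\{1_DF_n'\omega_l:1\le l\le R\}$, padded with zeros to length $R$. Let
$P_n$ be the orthogonal projection onto the span of all $w^n_{D,l}$. If
$n<N$, send these functions to interval $n+1$.
\item If $n\ge2$, apply $F_n'$, for each color and each $l$, to the sum of
the $w^{n-1}_{D,l}$ of that color, and set
\begin{equation}\label{eq:G}
 G_n'v:=\sum_{D\in\cD}\sum_{l=1}^R(v,w^{n-1}_{D,l})\;
 1_{D^*}F_n'\sum_{D'\sim D}w^{n-1}_{D',l}.
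\end{equation}
\end{enumerate}
We also set $P_0:=0$ and $G_1':=0$. Thus $G_n'$ approximates $F_n'$ only on
the states that the preceding interval can produce. For this reason no adjoint
is needed.

\subsection{Computational costs}\label{sec:costs}

The setup takes at most $1+R+3^dR$ fine solves per interval, in two batches of
independent solves, and each iteration takes one more. The rank of $G_n'$ can
be as large as $|\cD|R$. However, all functions in \eqref{eq:G} are local, so
applying $G_n'$ amounts to $O(R)$ inner products and vector updates on
$\Omega$.

We compare this method with the following class. A \emph{black-box algorithm
with $k$ rounds and $p$ solves} knows $d,\Lambda,\tau,N,\eta,V$ and $u_0$. In
each round, each interval $n$ evaluates $F_n$ or $F_n'^*$ at no more than $p$
vectors. These vectors may depend on random numbers, on the results of all
intervals in earlier rounds, and on the results of interval $n$ in the current
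round. After round $k$, the algorithm returns approximations $\tilde u_n$.
All other (measurable) computations are free. Note that a solve returns only
its end value, and not the solution inside the interval.

We let $E(k,p)$ be the infimum of all $\varepsilon$ for which some such
algorithm achieves $\max_n\|\tilde u_n-u_n\|\le\varepsilon$ with probability
at least $2/3$ on every admissible problem.

\section{Convergence analysis}\label{sec:convergence}

We begin with a variant of \cite[Lemma~1]{GOR} that does not require
$\|F_n'-G_n'\|$ to be small. Let $e_n^i:=u_n^i-u_n$ and
$\bar e_i:=\max_n\|e_n^i\|$.

\begin{lemma}\label{lem:abstract}
Let $0<2\varepsilon\le\theta\le1$, and assume for $1\le n\le N$ that
\[
 \|F_n'\|\le1-\theta,\qquad\|(I-P_n)F_n'\|\le\varepsilon,\qquad
 \|G_n'-F_n'P_{n-1}\|\le\varepsilon.
\]
Then $\bar e_{i+2}\le28\,\varepsilon\theta^{-2}\,\bar e_i$ for all $i\ge0$.
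\end{lemma}
\begin{proof}
From \eqref{eq:parareal} we have $e_0^i=0$ and
\[
 e_n^{i+1}=F_n'\bigl[(I-P_{n-1})e_{n-1}^i+P_{n-1}e_{n-1}^{i+1}\bigr]
 +(G_n'-F_n'P_{n-1})(e_{n-1}^{i+1}-e_{n-1}^i).
\]
Let $z_i:=\max_n\|(I-P_n)e_n^i\|\le\bar e_i$. Taking norms gives
$\bar e_{i+1}\le(1-\theta)(z_i+\bar e_{i+1})
+\varepsilon(\bar e_i+\bar e_{i+1})$, and hence
\[
 \bar e_{i+1}\le2\theta^{-1}(z_i+\varepsilon\bar e_i)\le4\theta^{-1}\bar e_i.
\]
Applying $I-P_n$ before taking norms gives
$z_{i+1}\le2\varepsilon(\bar e_i+\bar e_{i+1})$. Therefore
$\bar e_{i+2}\le2\varepsilon\theta^{-1}(2\bar e_i+3\bar e_{i+1})
\le28\varepsilon\theta^{-2}\bar e_i$.
\end{proof}

Next, we show that $\Phi_n$ is almost local and that its restrictions to the
cubes have small numerical rank. The first estimate is the classical
Davies--Gaffney bound. For the second, we combine exponential weights
\cite{Davies} with the trace formula for volume elements
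\cite[Chapter~V]{Temam}.

\begin{lemma}\label{lem:pde}
For measurable $X,Y\subset\Omega$ we have
\begin{equation}\label{eq:gaffney}
 \|1_Y\Phi_n1_X\|\le\exp\bigl(-\dist(X,Y)^2/(4\Lambda\tau)\bigr).
\end{equation}
Further, there is $C_0\ge4$, depending only on $d$, such that for all
$\kappa\ge1$ and $D\in\cD$ the singular values of $1_D\Phi_n$ satisfy
\begin{equation}\label{eq:tail}
 \sum_{j>r}\sigma_j(1_D\Phi_n)^2\le C\kappa^de^{-cM_\kappa}.
\end{equation}
\end{lemma}
\begin{proof}
Shift the time interval to $[0,\tau]$. If $u$ solves \eqref{eq:pde} with $f=0$
and $\psi(x,t)$ is Lipschitz, then testing with $e^{-2\psi}u$ shows that
$y:=e^{-\psi}u$ satisfies
\begin{equation}\label{eq:weighted}
 \frac12\frac{d}{dt}\|y\|^2=-\mathfrak a_t(y),\qquad
 \mathfrak a_t(y):=\int_\Omega a\nabla y\cdot\nabla y
 +(\partial_t\psi-a\nabla\psi\cdot\nabla\psi)\,y^2.
\end{equation}
The choice $\psi=-\mu\dist(x,X)$ gives
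$\|1_Y\Phi_n1_X\|\le\exp(\Lambda\mu^2\tau-\mu\dist(X,Y))$, and optimizing over
$\mu\ge0$ yields \eqref{eq:gaffney}.

For \eqref{eq:tail}, we choose $\psi=t\dist(x,D)^2/(8\Lambda\tau^2)$. Then
\[
 \Lambda\,\mathfrak a_t(y)\ge
 \int_\Omega|\nabla y|^2+\frac{\dist(x,D)^2}{16\tau^2}\,y^2 .
\]
Let $\lambda_1\le\lambda_2\le\dots$ be the eigenvalues of the form on the
right on $H^1_0(\Omega)$. Take $j$ solutions with orthonormal initial values,
and let $\mathsf G(t)$ be the Gram matrix of the corresponding functions $y$.
If $\det\mathsf G(\tau)>0$, then $\det\mathsf G>0$ on $[0,\tau]$, since linear
dependence persists in time. By \eqref{eq:weighted} and polarization,
$(\log\det\mathsf G)'$ equals $-2$ times the sum of $\mathfrak a_t$ over an
orthonormal basis of the span of these functions. By Ky Fan's principle, it is
at most $-2(\lambda_1+\dots+\lambda_j)/\Lambda$. The supremum of
$(\det\mathsf G(\tau))^{1/2}$ over the initial values is the product of the
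first $j$ singular values of $e^{-\psi(\tau)}\Phi_n$. As $\psi=0$ on $D$, we
obtain
\begin{equation}\label{eq:sv}
 \sigma_j(1_D\Phi_n)\le\sigma_j(e^{-\psi(\tau)}\Phi_n)
 \le\exp\bigl(-\tau\lambda_{\lceil j/2\rceil}/(2\Lambda)\bigr).
\end{equation}

We now count the eigenvalues up to $\lambda:=sM_\kappa/\tau$, where $s\ge1$.
Tile $\Omega$ by cubes of side $\pi/\lceil2\sqrt\lambda\rceil$. By the
Poincar\'e inequality, the form exceeds $\lambda\|y\|^2$ for each $y\neq0$
with mean zero on all tiles that meet $\{\dist(x,D)\le4\tau\sqrt\lambda\}$.
The number of these tiles therefore bounds the number of eigenvalues. If
$\tau\kappa\ge1$, then $\lambda\le2s\kappa^2$, and there are at most
$C(s\kappa)^d$ tiles altogether. If $\tau\kappa<1$, then
$\tau\lambda\le2s\kappa$ and $\rho\le\pi\sqrt{\tau\kappa}$, so the number is
at most $C(1+\rho\sqrt\lambda+\tau\lambda)^d\le C(s\kappa)^d$. The constants
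depend only on $d$. It follows that
$\tau\lambda_{\lceil j/2\rceil}\ge cM_\kappa j^{1/d}/\kappa$ for
$j\ge C_0\kappa^d$ with a suitable $C_0$. Inserting this into \eqref{eq:sv}
and summing gives \eqref{eq:tail}.
\end{proof}

\begin{theorem}\label{thm:convergence}
There are $c,C>0$ such that the following holds for every admissible problem.
If $\kappa\ge1$, $M_\kappa\ge C\log(2N/\tau)$ and $\eta\le e^{-M_\kappa}$,
then with probability at least $1-e^{-cM_\kappa}$,
\[
 \bar e_{i+2}\le e^{-cM_\kappa}\,\bar e_i\qquad\text{for all }i\ge0.
\]
\end{theorem}
\begin{proof}
We verify the assumptions of Lemma~\ref{lem:abstract}. For large $C$, fixed
powers of $2N/\tau$ and of $\kappa\le M_\kappa$ can be absorbed into factors
$e^{-cM_\kappa}$ by decreasing $c$. The energy estimate gives
$\|F_n'\|\le e^{-\tau/\Lambda}+\eta\le1-\theta$ with
$\theta:=\tau/(4\Lambda)$.

If $P$ is the orthogonal projection onto the span of the images of $2r+1$
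independent standard Gaussian vectors under a matrix $T$, and $r\ge2$, then
$\mathbb E\|(I-P)T\|_{\HS}\le(2\sum_{j>r}\sigma_j(T)^2)^{1/2}$
\cite[Theorem~10.5]{HMT}. We apply this to $T=1_DF_n'$ and use
\eqref{eq:admissible} and \eqref{eq:tail}. Summation over $D$ and $n$ gives
\[
 \mathbb E\sum_{n=1}^N\|(I-P_n)F_n'\|
 \le CN|\cD|\bigl(\kappa^{d/2}e^{-cM_\kappa}+\eta\bigr)\le e^{-2c_1M_\kappa}
\]
for some $c_1>0$. By Markov's inequality, all terms of the sum are at most
$\varepsilon:=e^{-c_1M_\kappa}$ with probability at least $1-\varepsilon$.

The operator $G_n'-F_n'P_{n-1}$ vanishes on the kernel of $P_{n-1}$, and it
maps a nonzero basis function $w_{D,l}=w^{n-1}_{D,l}$ to
\[
 1_{D^*}F_n'\sum_{D'\sim D,\,D'\ne D}w_{D',l}
 -1_{\Omega\setminus D^*}F_n'w_{D,l}.
\]
This is zero if $\tau\kappa\ge1$. Otherwise $M_\kappa\le2\kappa$, and in both
terms the input and the output are supported at a distance of at least
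$\rho\ge\sqrt{\tau\kappa}$ from each other. Hence \eqref{eq:gaffney} gives
\[
 \|G_n'-F_n'P_{n-1}\|\le2|\cD|\sqrt R\,\bigl(e^{-\kappa/(4\Lambda)}+\eta\bigr)
 \le\varepsilon,
\]
provided that $c_1$ was chosen small enough. Finally, for large $C$ we have
$2\varepsilon\le\theta$ and
$28\varepsilon\theta^{-2}\le\sqrt\varepsilon$.
\end{proof}

Dividing the rounds evenly between the two setup batches and the iteration
gives the first inequality in \eqref{eq:main}.

\begin{corollary}\label{cor:upper}
Let $K:=(kp)^{1/d}$. If $k\ge6$, $K+\tau K^2\ge C\log(2N/\tau)$ and
$\eta\le\exp(-K-\tau K^2)$, then
\[
 E(k,p)\le\exp\bigl(-ck(K+\tau K^2)\bigr).
\]
This error is attained by \eqref{eq:parareal} without adjoint solves.
\end{corollary}
\begin{proof}
Take $\kappa=c_2K$ with a small constant $c_2\le1$. For large $C$ the
hypotheses force $\kappa\ge1$, and then $R+1\le3^dR\le kp/4$. Each batch thus
fits into $\lfloor k/3\rfloor\ge k/4$ rounds, which leaves at least
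$2\lfloor k/6\rfloor$ iterations. Since $c_2^2M_K\le M_\kappa\le M_K$ and
$\bar e_0\le1/\theta=4\Lambda/\tau$, Theorem~\ref{thm:convergence} yields the
claim.
\end{proof}

\begin{remark}\label{rem:global}
For $\tau\kappa\ge1$ there is no localization, and $P_nF_n'$ is the
untruncated randomized SVD of \cite{GOR}. By the above bound on
$\|(I-P_n)F_n'\|$ and \cite[Lemma~1]{GOR}, that coarse solver contracts the
error by $\varepsilon/\theta$, so it attains the same exponent. For short
intervals, localization matters. Already for $a=I$, approximating $\Phi_n$
globally to accuracy $e^{-\kappa}$ takes a rank of order $(\kappa/\tau)^{d/2}$,
whereas our construction takes $O(\kappa^d)$ solves once
$\kappa\ge C\log(2N/\tau)$.
\end{remark}

\section{Prescribing the transfer operator}\label{sec:realize}

We now construct conductivities whose transfer operator is, up to $\eta$, a
prescribed finite-rank perturbation of $e^{\tau\Delta}$. A tiny inclusion near
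a corner of $\Omega$ produces the desired multipoles of low order. It also
produces multipoles of higher order, which could reveal the perturbation to an
algorithm. We cancel these by further inclusions of increasing size, each of
which doubles the order under control. Cancelling multipoles is an idea from
near-cloaking \cite{AKLL}, and the dyadic scheme is in the spirit of
\cite{LR}.

In this section there is a single time interval. By parabolic scaling, which
preserves operator and Hilbert--Schmidt norms, we take it to be $[-1/2,1/2]$
and the domain to be $(0,\pi/\sqrt\tau)^d$. The normalized Dirichlet
eigenfunctions are then
\[
 \varphi_\zeta(x)=c_\tau\prod_{i=1}^d\sin(\zeta_ix_i),\qquad
 \zeta\in\sqrt\tau\,\{1,2,\dots\}^d,\qquad c_\tau:=(2\sqrt\tau/\pi)^{d/2}.
\]

For a polynomial $\Pi$, let $\|\Pi\|_1$ be the sum of the absolute values of
its coefficients. Suppose that $\Pi$ has degree at most $L$ in each of $l$
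variables, that $b\ge2$, and that each of $X_1,\dots,X_l\subset[-b,b]$
consists of $L+1$ points with mutual distances at least $1/b$. Then
\begin{equation}\label{eq:lagrange}
 \|\Pi\|_1\le b^{3lL}\sum_{x\in X_1\times\dots\times X_l}|\Pi(x)|,
\end{equation}
because each univariate Lagrange polynomial has norm at most
$(b(1+b))^L\le b^{3L}$.

\subsection{Multipole expansion}

For $x,Q\in\R^d$, we define the heat polynomials
\[
 h_\beta(x,Q):=\exp\Bigl(\sum_iQ_i\partial_i^2\Bigr)\frac{x^\beta}{\sqrt{\beta!}},
 \qquad\text{so that}\qquad
 e^{\sum_i(x_iz_i+Q_iz_i^2)}=\sum_\beta h_\beta(x,Q)\frac{z^\beta}{\sqrt{\beta!}}.
\]
We have $\partial_1h_\beta=\sqrt{\beta_1}\,h_{\beta-e_1}$. Cauchy's estimate on
the circles $|z_i|=\sqrt{\beta_i}/\varrho$ gives
\begin{equation}\label{eq:hbound}
 |h_\beta(x,Q)|\le(e^2\varrho)^{|\beta|}\qquad
 \text{if }|x_i|\le\varrho,\ |Q_i|\le\varrho^2\text{ for all }i.
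\end{equation}
From now on, $\alpha$ and $\beta$ are multi-indices whose entries are all odd,
and $\nu:=|\alpha|+|\beta|$ is the \emph{order} of the pair $(\alpha,\beta)$.
We define the multipoles
\[
 \chi_\beta:=(-1)^{(|\beta|-d)/2}\,c_\tau\sum_\zeta
 \frac{\zeta^\beta}{\sqrt{\beta!}}\,e^{-|\zeta|^2/2}\varphi_\zeta .
\]

\begin{lemma}\label{lem:multipoles}
We have $\|\chi_\beta\|\le2^{|\beta|/2}$. For $q\in\N$,
$\mathcal B:=\{1,3,\dots,2q-1\}^d$ and $y\in\R^{\mathcal B}$,
\[
 \Bigl\|\sum_{\beta\in\mathcal B}y_\beta\chi_\beta\Bigr\|
 \ge\exp\bigl(-C(q\log(2q)+\tau q^2)\bigr)\,|y|.
\]
\end{lemma}
\begin{proof}
The first claim follows from
$\zeta^{2\beta}/\beta!\le2^{|\beta|}e^{|\zeta|^2/2}$ and
$c_\tau^2\sum_\zeta e^{-|\zeta|^2/2}\le(2/\pi)^{d/2}$.

In the second claim, the square of the left-hand side is
$c_\tau^2\sum_\zeta\Pi(\zeta)^2e^{-|\zeta|^2}$, where $\Pi$ has the
coefficients $\pm y_\beta/\sqrt{\beta!}$. In particular,
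$|y|\le(2q)^{dq}\|\Pi\|_1$. Let $l:=\lceil1/(q\sqrt\tau)\rceil$. The set
$\sqrt\tau\{1,\dots,2ql\}^d$ splits into $l^d$ tensor grids with $2q$ nodes per
direction and spacing $l\sqrt\tau\ge1/q$. All coordinates in this set are at
most $2+2q\sqrt\tau\le4q$, so $|\zeta|^2\le8d(1+\tau q^2)$ there. By
\eqref{eq:lagrange} with $b=4q$, the sum of $\Pi^2$ over each grid is at least
$(2q)^{-Cq}\|\Pi\|_1^2$. The claim follows since
$l^dc_\tau^2\ge(2/(\pi q))^d$.
\end{proof}

Let $B\ge B_0$ be an integer, where $B_0=B_0(d,\Lambda)$ is sufficiently
large. Consider scales $\delta_0,\dots,\delta_J>0$ with
\begin{equation}\label{eq:scales}
 J+1\le\log_2B,\qquad\delta_J\le B^{-3},\qquad\delta_{j-1}\le B^{-3}\delta_j .
\end{equation}
The inclusions will occupy the space-time cylinders
\[
 \cC_j:=(B\delta_j,(B+1)\delta_j)^d\times(\delta_j^2/2,\delta_j^2),\qquad
 \cC:=\textstyle\bigcup_j\cC_j.
\]

We place them in a slightly anisotropic background. Its purpose is to let a
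coefficient in $d+1$ variables control a kernel in $2d$ variables. Choose a
piecewise linear curve $\xi:[1/2,1]\to\R^d$ with $\xi_1\equiv0$,
$\xi(1/2)=\xi(1)=0$ and $|\xi_i'|\le2/B$ that rests for a time $B^{-d}$ at each
point of the grid
\[
 \mathcal G:=\{0\}\times\bigl(B^{-d-2}\{0,1,\dots,2B\}\bigr)^{d-1}.
\]
This is possible for large $B$, as there are $(2B+1)^{d-1}$ points and each
move takes a time of at most $B^{-d}$. With $\mathbf 1:=(1,\dots,1)$, let
$Q(t):=t\mathbf 1+\delta_j^2\xi(t/\delta_j^2)$ for
$t\in[\delta_j^2/2,\delta_j^2]$, and $Q(t):=t\mathbf 1$ otherwise. The
background conductivity is $A(t):=\diag Q'(t)$. It satisfies $A_{11}=1$, and
its transfer operator is $e^\Delta$.

Put $h_\beta^\pm(x,t):=h_\beta(x,\pm Q(t))$. From \eqref{eq:hbound} with
$\varrho=2B\delta_j$ we get
$|\partial_1h_\beta^\pm|\le(B^2\delta_j)^{|\beta|-1}$ on $\cC_j$, and hence
\begin{equation}\label{eq:hL2}
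 \|\partial_1h^\pm_\beta\|_{L^2(\cC_j)}\le B^{2|\beta|}\delta_j^{|\beta|+d/2},
 \qquad\|\partial_1h^\pm_\beta\|_{L^2(\cC)}\le B^{-|\beta|}.
\end{equation}
For $g$ square integrable in space and time, let $z$ solve
\begin{equation}\label{eq:z}
 \partial_tz-\nabla\cdot(A\nabla z)=\partial_1g
\end{equation}
with zero initial and boundary values, and set $\Gamma g:=-\partial_1z$. The
energy estimate gives $\|\Gamma\|\le1$. For a function $\gamma$ that vanishes
outside $\cC$ and satisfies $\|\gamma\|_\infty\le1/B$, we define
\[
 T(\gamma):=\gamma(I+\Gamma\gamma)^{-1}=\sum_{i\ge0}\gamma(-\Gamma\gamma)^i,
 \qquad
 S(\gamma)_{\alpha\beta}:=
 \bigl(T(\gamma)\partial_1h_\beta^+,\partial_1h_\alpha^-\bigr)_{L^2(\cC)}.
\]
Note that $\|T(\gamma)\|\le1$, and that $T(\gamma)$ depends only on, and
produces only, values on the support of $\gamma$.

\begin{lemma}\label{lem:expansion}
The transfer operator $\Phi$ for $a=A+\gamma e_1e_1^T$ is given by
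\begin{equation}\label{eq:expansion}
 \Phi v=e^\Delta v-\sum_{\alpha,\beta}S(\gamma)_{\alpha\beta}\,(v,\chi_\beta)\,\chi_\alpha.
\end{equation}
Further, with $\gamma_j:=1_{\cC_j}\gamma$,
\begin{equation}\label{eq:additive}
 \Bigl|S(\gamma)_{\alpha\beta}-\sum_jS(\gamma_j)_{\alpha\beta}\Bigr|
 \le CBe^{-B}B^{-\nu}.
\end{equation}
\end{lemma}
\begin{proof}
Let $u$ be the background solution with initial value $v$, and let $u^*$ be
the adjoint background solution with terminal value $v^*$. We expand their sine
series with the generating function of the $h_\beta$. On $\cC$ this gives
\[
 u=\sum_\beta(v,\chi_\beta)h_\beta^+,\qquad
 u^*=\sum_\alpha(v^*,\chi_\alpha)h_\alpha^-.
\]
By \eqref{eq:hbound} and Lemma~\ref{lem:multipoles}, the underlying double
series and their derivatives converge absolutely and uniformly there. The
solution for the conductivity $a$ is $u+z$, where $z$ solves \eqref{eq:z} with
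$g=\gamma\partial_1(u+z)$, that is, with $g=T(\gamma)\partial_1u$. Testing
\eqref{eq:z} with $u^*$ gives $(z(1/2),v^*)=-(g,\partial_1u^*)$, which is
\eqref{eq:expansion}.

For \eqref{eq:additive}, let $i<j$. By causality,
$1_{\cC_i}\Gamma1_{\cC_j}=0$. Now let $g$ be supported in $\cC_i$, and put
$y:=e^{x_1/\delta_j}z$ and $\tilde g:=e^{x_1/\delta_j}g$. Then $y(0)=0$, and
testing \eqref{eq:z} with $e^{2x_1/\delta_j}z$ gives
\[
 \tfrac12\tfrac d{dt}\|y\|^2+\|\partial_1y\|^2
 \le\delta_j^{-2}\|y\|^2-(\tilde g,\partial_1y+y/\delta_j).
\]
By Gronwall's lemma, $e^{x_1/\delta_j}\partial_1z=\partial_1y-y/\delta_j$ has
norm at most $C\|\tilde g\|$ in $L^2$ over the times $(0,\delta_j^2)$. The
weight is at most $e$ on $\cC_i$ and at least $e^B$ on $\cC_j$. Hence
$\|1_{\cC_j}\Gamma1_{\cC_i}\|\le Ce^{-B}$.

Deleting the off-diagonal blocks of $1_{\cC}\Gamma1_{\cC}$ turns $T(\gamma)$
into $\sum_jT(\gamma_j)$. By the resolvent identity, the two operators differ
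in norm by at most $C(J+1)^2e^{-B}\le CBe^{-B}$. Now \eqref{eq:hL2} gives the
claim.
\end{proof}

\subsection{A single inclusion}

One inclusion suffices to prescribe all entries of $S$ up to a given order.
The proof uses the parity of the $h_\beta$, which is the reason for working
near a corner.

\begin{lemma}\label{lem:single}
There is $C_1>0$, depending only on $d$, with the following property. Let
$0\le j\le J$ and $2d\le L\le2B$, and let numbers $Y_{\alpha\beta}$ with
$|Y_{\alpha\beta}|\le B^{-C_1L}\delta_j^{\nu+d}$ be given for $\nu\le L$. Then
there is $\gamma$, vanishing outside $\cC_j$, with $\|\gamma\|_\infty\le1/B$
and $S(\gamma)_{\alpha\beta}=Y_{\alpha\beta}$ for all $\nu\le L$.
\end{lemma}
\begin{proof}
Let $\hat S(\gamma):=(\delta_j^{-\nu-d}S(\gamma)_{\alpha\beta})_{\nu\le L}$ and
$\hat\cC:=(B,B+1)^d\times(1/2,1)$. Since
$h_\beta(\delta x,\delta^2Q)=\delta^{|\beta|}h_\beta(x,Q)$, the part of
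$\hat S(\gamma)$ that is linear in $\gamma$ is
\[
 (\mathcal L\gamma)_{\alpha\beta}=\int_{\hat\cC}\gamma(\delta_jx,\delta_j^2t)\,
 W_{\alpha\beta}(x,t\mathbf 1+\xi(t))\,dx\,dt,
\]
where $W_{\alpha\beta}(x,Q):=\partial_1h_\alpha(x,-Q)\,\partial_1h_\beta(x,Q)$.
We claim that every $W=\sum_{\nu\le L}y_{\alpha\beta}W_{\alpha\beta}$ satisfies
\begin{equation}\label{eq:independent}
 \sum|y_{\alpha\beta}|\le B^{CL}\|W\|_1,\qquad
 \|W\|_1\le B^{CL}\int_{\hat\cC}|W(x,t\mathbf 1+\xi(t))|\,dx\,dt,
\end{equation}
with $C$ depending only on $d$.

For the first inequality, consider the polynomial
\[
 \Psi(x,x'):=\sum_{\nu\le L}y_{\alpha\beta}
 \frac{\alpha_1\beta_1}{\sqrt{\alpha!\beta!}}\,x^{\alpha-e_1}(x')^{\beta-e_1}
 =:\sum_{\mu,\lambda}\psi_{\mu\lambda}(x'+x)^\mu(x'-x)^\lambda .
\]
Then $W$ is the restriction of
$\exp(\sum_iQ_i(\partial_{x_i'}^2-\partial_{x_i}^2))\Psi$ to $x'=x$. In the
variables $x_i'+x_i$ and $x_i'-x_i$, the operator
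$\partial_{x_i'}^2-\partial_{x_i}^2$ is four times the mixed derivative.
Therefore
\[
 W(x,Q)=\sum_{\mu\ge\lambda}\psi_{\mu\lambda}\,\frac{\mu!}{(\mu-\lambda)!}\,
 (4Q)^\lambda(2x)^{\mu-\lambda},
\]
with $\mu\ge\lambda$ understood componentwise. The monomials are distinct, so
$\sum_{\mu\ge\lambda}|\psi_{\mu\lambda}|\le\|W\|_1$. Moreover, $\Psi$ is even
in $x_1$ and odd in $x_2,\dots,x_d$. Hence $|\psi_{\mu\lambda}|$ is unchanged
when $\mu_i$ and $\lambda_i$ are exchanged for any one $i$. We conclude that
\[
 \sum|y_{\alpha\beta}|\le L^L\|\Psi\|_1
 \le(2L)^L\sum_{\mu,\lambda}|\psi_{\mu\lambda}|\le2^d(2L)^L\|W\|_1.
\]

For the second inequality, let $\tilde W(x,t,w):=W(x,t\mathbf 1+w)$ for
$w\in\{0\}\times\R^{d-1}$. This polynomial has degree at most $L$, and
substituting $t=Q_1$, $w_i=Q_i-Q_1$ shows $\|W\|_1\le2^L\|\tilde W\|_1$. For
$w\in\mathcal G$, let $I_w$ be the interval of length $B^{-d}$ on which $\xi$
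rests at $w$. We divide each side of the box $(B,B+1)^d\times I_w$ into $L+1$
equal parts, apply \eqref{eq:lagrange} to an equispaced grid with one node in
each cell, and average over the translations of this grid. This gives
\[
 \|\tilde W(\cdot,\cdot,w)\|_1\le
 B^{CL}\int_{(B,B+1)^d\times I_w}|\tilde W(x,t,w)|\,dx\,dt .
\]
As $L\le2B$, we can also apply \eqref{eq:lagrange} in the variable $w$, with
nodes in $\mathcal G$, to each coefficient of $\tilde W(\cdot,\cdot,w)$. This
gives
$\|\tilde W\|_1\le B^{CL}\sum_{w\in\mathcal G}\|\tilde W(\cdot,\cdot,w)\|_1$,
which completes the proof of \eqref{eq:independent}.

By \eqref{eq:independent} and the Hahn--Banach theorem, each functional
$W\mapsto y_{\alpha\beta}$ is represented by a function in $L^\infty(\hat\cC)$
of norm at most $B^{CL}$. Thus $\mathcal L$ has a linear right inverse
$\mathcal R$ of norm at most $B^{C_2L}$ with respect to the maximum norms, for
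some $C_2=C_2(d)>0$.

Consider the ball $\|\gamma\|_\infty\le\varrho:=B^{-(C_2+3)L}$. On it,
$\gamma\mapsto T(\gamma)-\gamma$ has Lipschitz constant at most
$\sum_{i\ge1}(i+1)\varrho^i\le6\varrho$. By \eqref{eq:hL2}, the map
$\hat S-\mathcal L$ has Lipschitz constant at most $6\varrho B^{2L}$, and it
vanishes at $0$. Put $C_1:=2C_2+4$ and
$\hat Y_{\alpha\beta}:=\delta_j^{-\nu-d}Y_{\alpha\beta}$, so that
$\|\mathcal R\hat Y\|_\infty\le\varrho/2$. Then
\[
 \gamma\mapsto\mathcal R\bigl(\hat Y-\hat S(\gamma)+\mathcal L\gamma\bigr)
\]
has Lipschitz constant at most $6B^{-L}\le1/2$ and maps the ball into itself.
Applying $\mathcal L$ to the fixed-point equation gives
$\hat S(\gamma)=\hat Y$.
\end{proof}

\subsection{Cancellation across scales}

We state the result in the original variables.

\begin{theorem}\label{thm:realize}
Let $0<\tau\le1$, $q\in\N$ and $m:=q^d$. There is a linear isometry
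$U:\R^m\to L^2(\Omega)$ with the following property. For every
$0<\eta\le1/2$ and every $Z\in\R^{m\times m}$ with
\[
 \|Z\|\le\exp\Bigl(-C\bigl(q\log^2(2+q+\log(1/\eta))+\tau q^2\bigr)\Bigr),
\]
there is a smooth scalar conductivity $a$ on $\Omega\times[0,\tau]$, with
values in $[\Lambda^{-1},\Lambda]$ and with $a=1$ for
$t\notin(\tau/4,3\tau/4)$, whose transfer operator satisfies
\[
 \|\Phi-e^{\tau\Delta}-UZU^*\|_{\HS}\le\eta.
\]
\end{theorem}
\begin{proof}
We work in the scaled variables. By Lemma~\ref{lem:multipoles}, the map
$y\mapsto\sum_{\beta\in\mathcal B}y_\beta\chi_\beta$ factors as $UH$, with an
isometry $U$ and a matrix $H$ such that
$\|H^{-1}\|\le\exp(C(q\log(2q)+\tau q^2))$. Put $Y:=-H^{-1}ZH^{-T}$, extended
by zero outside $\mathcal B\times\mathcal B$. Then
$UZU^*v=-\sum Y_{\alpha\beta}(v,\chi_\beta)\chi_\alpha$, so by
\eqref{eq:expansion} we have to make $S(\gamma)$ close to $Y$.

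Let $B:=\lceil B_0+4dq+2\log(2/\eta)\rceil$ and $L_j:=2^j\cdot4dq$. Let $J$ be
the first index with $L_J\ge B$, so that $L_J\le2B$. The scales
\[
 \delta_j:=B^{-(2C_1+3)(J+1-j)}
\]
satisfy \eqref{eq:scales}. We construct $\gamma_j$, supported in $\cC_j$ and
bounded by $1/B$, such that
\begin{equation}\label{eq:induction}
 \sum_{i\le j}S(\gamma_i)_{\alpha\beta}=Y_{\alpha\beta}\qquad\text{for }\nu\le L_j.
\end{equation}
For $j=0$, note that $B^{-C_1L_0}\delta_0^{L_0+d}\ge\exp(-Cq\log^2B)$. Hence
Lemma~\ref{lem:single} applies to $Y$ if the constant in the bound on $\|Z\|$
is large enough.

For $j\ge1$, the defect $Y-\sum_{i<j}S(\gamma_i)$ vanishes for
$\nu\le L_{j-1}$. For $\nu>L_{j-1}=L_j/2$ we have $Y_{\alpha\beta}=0$, and by
\eqref{eq:hL2} the defect is bounded by
\[
 \sum_{i<j}B^{2\nu}\delta_i^{\nu+d}\le2B^{2\nu}\delta_{j-1}^{\nu+d}
 \le2B^{-(2C_1+1)\nu}\delta_j^{\nu+d}\le B^{-C_1L_j}\delta_j^{\nu+d}.
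\]
So Lemma~\ref{lem:single} provides $\gamma_j$, and \eqref{eq:induction}
follows.

Let $\gamma:=\sum_j\gamma_j$. For $\nu\le L_J$, \eqref{eq:additive} and
\eqref{eq:induction} give
$|S(\gamma)_{\alpha\beta}-Y_{\alpha\beta}|\le CBe^{-B}B^{-\nu}$. For
$\nu>L_J$, \eqref{eq:hL2} bounds this difference by $B^{-\nu}$. There are at
most $2^{\nu+2d}$ pairs of order $\nu$, and
$\|\chi_\alpha\|\|\chi_\beta\|\le2^\nu$. Hence
\[
 \|\Phi-e^\Delta-UZU^*\|_{\HS}\le CBe^{-B}\sum_{\nu\ge0}(4/B)^\nu
 +C\sum_{\nu>B}(4/B)^\nu\le e^{-B/2}\le\eta/2 .
\]

The conductivity $A+\gamma e_1e_1^T$ is diagonal, has entries within $3/B$ of
one, and equals $I$ for $t\notin(0,\delta_J^2)$. It remains to replace it by a
smooth scalar one, changing it only for $|t|<1/4$. Since $e^{\Delta/4}$ is
Hilbert--Schmidt, strong convergence of the transfer operators of
$[-1/4,1/4]$ implies Hilbert--Schmidt convergence of $\Phi$. By the energy
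estimate, almost everywhere convergence of uniformly elliptic coefficients
implies this strong convergence. We may therefore assume, with an arbitrarily
small additional error, that the coefficient is piecewise constant on a
space-time product grid.

Following Marino and Spagnolo \cite{MS}, we replace the value
$\diag(a_1,\dots,a_d)$ in each cell by
\[
 \bar a\prod_{i=1}^d\bigl(1+s_i\operatorname{sign}\sin(x_i/\epsilon)\bigr),
 \qquad\bar a:=1+3/B,\quad s_i:=(1-a_i/\bar a)^{1/2}.
\]
For large $B_0$, these values lie in $[\Lambda^{-1},\Lambda]$. The $i$-th cell
corrector depends only on the $i$-th variable, so the homogenized matrix is
diagonal with entries $\bar a(1-s_i^2)=a_i$. By periodic homogenization and
the locality of $G$-convergence \cite{JKO}, the resolvents on each time slab
converge strongly in $L^2$ as $\epsilon\to0$. By the Trotter--Kato theorem, so
do the semigroups. We fix a small $\epsilon$ and mollify. These three
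approximations can be chosen to cost at most $\eta/2$ in total.
\end{proof}

\section{Lower bounds}\label{sec:lower}

We now hide an independent Gaussian matrix in each of $k+1$ consecutive
intervals.

\begin{theorem}\label{thm:lower}
Let $0<\tau\le1$, $0<\eta\le1/2$, $p\ge1$ and $1\le k<N$. With
$K:=(kp)^{1/d}$ and $\ell:=\log(2+K+\log(1/\eta))$,
\[
 E(k,p)\ge\exp\bigl(-Ck(K\ell^2+\tau K^2)\bigr).
\]
This remains true if only problems with $b_n=0$ and with smooth scalar
conductivities are admitted.
\end{theorem}
\begin{proof}
Let $q:=\lceil(20kp)^{1/d}\rceil$ and $m:=q^d$. Let $U$ be the isometry from
Theorem~\ref{thm:realize}, and write the bound on $\|Z\|$ for the tolerance
$\eta/2$ as $3\sqrt m\,s$. Then $s\ge\exp(-C(K\ell^2+\tau K^2))$. Choose $V$
containing the range of $U$ and so many eigenfunctions that
$H_V:=P_Ve^{\tau\Delta}P_V$ satisfies
$\|H_V-e^{\tau\Delta}\|_{\HS}\le\eta/2$.

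Let $X_1,\dots,X_{k+1}$ be independent $m\times m$ matrices with independent
standard Gaussian entries, let $X_n:=0$ for $n>k+1$, and set
\[
 F_n:=H_V+s\,UX_nU^*,\qquad u_0:=Ue_1.
\]
We have $\mathbb P(\|X_n\|>3\sqrt m)\le e^{-m/2}$ \cite[Theorem~II.13]{DS}. By
Theorem~\ref{thm:realize}, the problem is therefore admissible, with a smooth
scalar conductivity, with probability at least $1-(k+1)e^{-10k}\ge0.99$.

Fix an algorithm. On inadmissible problems we stop it at the prescribed
numbers of rounds and solves. An evaluation of $F_j$ at $v$ is equivalent to
observing $X_jU^*v$, and an evaluation of $F_j^*$ at $v$ is equivalent to
observing $X_j^TU^*v$. Let $\cV_j$ and $\cW_j$ be the spans of the vectors
$U^*v$ in the forward and in the adjoint evaluations, respectively, made in
interval $j$ during rounds $1,\dots,j-1$. For $j\le k+1$ their dimensions are
at most $kp$. Define
\[
 \varrho_j:=\dist(U^*u_j,\cV_{j+1})\quad(0\le j\le k),\qquad
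 \varrho_{k+1}:=|U^*(u_{k+1}-\tilde u_{k+1})|.
\]
Then $\varrho_0=1$. We claim that
\begin{equation}\label{eq:link}
 \mathbb P(\varrho_j<s\varrho_{j-1})\le0.7^{18k},\qquad1\le j\le k+1.
\end{equation}

To see this, condition on the random numbers of the algorithm, on all $X_n$
with $n\ne j$, and on the results of interval $j$ in rounds $1,\dots,j-1$. This
determines $u_{j-1}$, $\cV_j$, $\cW_j$ and $\varrho_{j-1}$. For $j\le k$ it
also determines $\cV_{j+1}$, because during round $j$ interval $j+1$ does not
see the current results of interval $j$. For $j=k+1$ it determines
$\tilde u_{k+1}$.

Under this conditioning, $X_j$ is the sum of a known matrix and
$(I-P_{\cW_j})X_j(I-P_{\cV_j})$. The latter has the same law as if $X_j$ were
replaced by an independent copy. This follows by induction over the
evaluations: each one reveals an orthogonal projection of the part of $X_j$
that is still unobserved, and the complementary projection of a standard
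Gaussian vector is independent of it. Consequently,
\[
 U^*u_j=y+s\varrho_{j-1}\,g,
\]
where $y$ is known and $g$ is a standard Gaussian vector in $\cW_j^\perp$.

We project onto $(\cW_j+\cV_{j+1})^\perp$ if $j\le k$, and onto $\cW_j^\perp$
if $j=k+1$. For $\varrho_{j-1}>0$, this gives
$\varrho_j\ge s\varrho_{j-1}|y'+g'|$, where $y'$ is known and $g'$ is standard
Gaussian in dimension at least $m-2kp\ge18k$. The coordinates of $y'+g'$ are
independent, and each lies in $[-1,1]$ with probability at most $0.7$. This
proves \eqref{eq:link}, whose event is empty when $\varrho_{j-1}=0$.

By a union bound,
$\|u_{k+1}-\tilde u_{k+1}\|\ge\varrho_{k+1}\ge s^{k+1}$ with probability at
least $0.99$. An algorithm that achieved a smaller error with probability
$2/3$ on every admissible problem would achieve it here with probability at
least $0.66$, which is impossible. Hence $E(k,p)\ge s^{k+1}$.
\end{proof}

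Together with Corollary~\ref{cor:upper}, this proves \eqref{eq:main}.

\begin{corollary}\label{cor:main}
Let $\vartheta\ge3$ and $K:=(kp)^{1/d}$, and assume that
\[
 6\le k<N,\qquad K+\tau K^2\ge C\log(2N/\tau),\qquad
 K+\tau K^2\le\log(1/\eta)\le K^\vartheta.
\]
Then
\[
 c\,k\,(K+\tau K^2)\le\log\frac1{E(k,p)}\le C\vartheta^2k\,(K\log^2K+\tau K^2).
\]
In particular, with constants depending only on $d$, $\Lambda$ and $\vartheta$,
\begin{align*}
 \log(1/E(k,p))&\asymp\tau\,k^{1+2/d}p^{2/d}&&\text{if }\tau K\ge\log^2K,\\
 k^{1+1/d}p^{1/d}\lesssim\log(1/E(k,p))&\lesssim k^{1+1/d}p^{1/d}\log^2(kp)
 &&\text{if }\tau K\le1.
\end{align*}
\end{corollary}
\begin{proof}
For large $C$ the hypotheses imply $K\ge2$, and hence
$\ell\le(\vartheta+1)\log K$.
\end{proof}

In the first regime, reaching an error $\varepsilon$ in $k$ rounds takes
$kp\asymp(\log(1/\varepsilon)/(\tau k))^{d/2}$ solves per interval. Dividing
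the number of rounds by a factor $\mu$ thus multiplies the number of solves by
a factor of order $\mu^{d/2}$, and no black-box method can avoid this cost in
the worst case.

\begin{remark}
The hard conductivities equal one near every $t_n$. Access to $a(\cdot,t_n)$,
as used by a coarse solver with a single backward Euler step, therefore does
not affect Theorem~\ref{thm:lower}. Moreover, on these problems $u_{k+1}$
differs from the solution of \eqref{eq:pde} by at most $(1+\eta)^{k+1}-1$. For
$\eta=\exp(-K^{d+3})$ and large $K$, this is negligible compared to $s^{k+1}$,
since $k\le K^d$. The lower bound then also holds for the approximation of the
exact solution, although the fine solvers are far more accurate than the
attainable error.
\end{remark}

\section{Conclusions}

Under the hypotheses of Corollary~\ref{cor:main}, we have determined the
trade-off between rounds and local solves for the black-box time
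parallelization of the heat equation on a cube. For long intervals the
exponent is sharp up to constants, and low-rank coarse solvers attain it. For
short intervals, coarse solvers that have low rank locally in space attain it
up to a factor $\log^2(kp)$. Adjoint solves cannot improve the exponent by more
than these factors.

We do not know whether the logarithmic factor can be removed. Our lower bound
also needs a positive tolerance, which enters only through
$\log\log(1/\eta)$. Finally, it is a worst-case statement with no bound on the
derivatives of the conductivity. Faster rates may be possible for coefficients
that vary slowly in time, or for methods that inspect the solution inside the
intervals.

\end{document}
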